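# SHARP SPARSITY THRESHOLDS FOR SENDER-RECEIVER ALIGNMENT IN DIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many edges are needed to measure the alignment between the sending and receiving roles in a directed network? Under a directed random dot product graph model, spectral estimates of the effective shared dimension and of its degree-free counterpart are known to be asymptotically normal when the average degree grows faster than $n^{1/2}$. We give new estimators with the same limiting laws. The first needs only a diverging average degree, the second needs it to grow faster than $\log n$, and we prove that no estimator can weaken either condition. Both allow the two edges between a pair of nodes to be dependent. For the standard quantity we also give confidence intervals that remain valid at large bounded degree and at perfect alignment. For the degree-free quantity we find the exact minimax exponent below its threshold.

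## 1 INTRODUCTION

A node of a directed network acts both as a sender and as a receiver, and the two roles need not resemble each other. Anonymous (2026) measures their agreement by the *effective shared dimension* $\Psi_F$, the sum of squared cosines of the principal angles between a sending and a receiving subspace (Krzanowski, 1979), and by a degree-free version $\Psi_F^\circ$.

Consider a directed random dot product graph (Young & Scheinerman, 2007) with $n$ nodes and average degree of order $n\rho_n$. Theorems 4 and 5 of Anonymous (2026) show that spectral estimates of both quantities have error $O(\sqrt{\log n/n}+1/(n\rho_n))$ when $n\rho_n=\omega(\log n)$, and are asymptotically normal when $n\rho_n=\omega(n^{1/2})$. That paper conjectures that one bias correction lowers the second threshold to $n^{1/4}$, and that $k$ corrections lower it to $n^{1/(2k+2)}$.

We determine the true thresholds. They lie below every power of $n$, and they differ between the two quantities.

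| Central limit theorem for every $F$ | Previously sufficient | Necessary and sufficient |
|---|---|---|
| $\Psi_F$ | $n\rho_n=\omega(n^{1/2})$ | $n\rho_n=\omega(1)$ |
| $\Psi_F^\circ$ | $n\rho_n=\omega(n^{1/2})$ | $n\rho_n=\omega(\log n)$ |

Our estimators have the same limiting variances as the spectral ones, and they tolerate arbitrary reciprocity, which the earlier paper leaves open (Section 3). At perfect alignment the earlier limit is degenerate. In the sparse regime we obtain a non-degenerate limit there, and a test with the optimal detection rate (Section 4). Section 5 gives the necessity results and the minimax exponent for $\Psi_F^\circ$ when $n\rho_n=o(\log n)$.

The construction rests on the fact that $\Psi_F$ is unchanged by separate invertible linear maps of the sending and receiving positions. An accurate embedding is therefore unnecessary. A crude embedding of half the nodes already yields unbiased measurements of a linear image of each remaining position.

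Several ingredients come from earlier work on networks. Bickel et al. (2011) prove root-$n$ limit theorems for tree counts at bounded degree, although their identifiability conditions exclude models with constant expected degree. Closest to our estimator is the method of Anandkumar et al. (2014), who combine spectral weights with star counts across a partition of the nodes to learn mixed membership models. We also use node splitting (Lei & Zhu, 2014), removal of diagonal terms (Lei & Lin, 2023) and cross-fitting (Chernozhukov et al., 2018). Work on subspace inference (Xia, 2021; Agterberg, 2026; Xie & Huang, 2026) has a different target, namely a singular subspace or a subspace common to several layers.

On the technical side, we rely on the concentration theorem of Le et al. (2017) and on the second moment argument of Mossel et al. (2015). The pairing of Chebyshev approximation with moment matching follows Wu & Yang (2019). Ali (2026) uses this pairing to obtain a sharp exponent for latent proportions in Poisson mixtures, which is the closest precedent for our Theorem 5. Here the degree may grow, and the coordinates to be normalised must themselves be learned from the network.

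## 2 THE EFFECTIVE SHARED DIMENSION OF DIRECTED RANDOM DOT PRODUCT GRAPHS

**Definition 1** (Directed random dot product graph with reciprocity). Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be compact, with $x^\top y\in[0,1]$ on $\mathcal X\times\mathcal Y$, and let $\rho_n\in(0,1]$. Draw $z_i=(x_i,y_i)\in\mathbb R^{2d}$, $i\le n$, independently from a law $F$ on $\mathcal X\times\mathcal Y$. Given these positions, the pairs $(A_{ij},A_{ji})$, $i<j$, are independent, with
$$A_{ij}\sim\mathrm{Bernoulli}(\rho_nx_i^\top y_j),\qquad \mathbb P(A_{ij}=A_{ji}=1\mid z_1,\dots,z_n)=R_n(z_i,z_j)\qquad(i\ne j).$$
Here $R_n$ is any symmetric measurable function compatible with the marginals, and $A_{ii}=0$.

Conditionally independent edges give the model of Anonymous (2026). All our lower bounds hold in that smaller model.

Write $\mu=(\mu_x,\mu_y)=\mathbb E[z]$ and $\Delta=\mathbb E[zz^\top]$, with blocks $\Delta_x,\Delta_{xy},\Delta_{yx},\Delta_y$. We use Assumptions A1′ and A2′ of the earlier paper, with names given to the constants.

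**A1.** $\|x\|,\|y\|\le M$ on $\mathrm{supp}(F)$, and $\Delta_x,\Delta_y\succeq\kappa I_d$, where $\kappa>0$.

**A2.** $x^\top\mu_y$ and $\mu_x^\top y$ lie in $[a,b]$ on $\mathrm{supp}(F)$, where $0<a\le b\le1$.

Let $\mathcal F$ be the class of laws satisfying A1 with given $d,M,\kappa$, and let $\mathcal F_{a,b}$ be the subclass satisfying A2. For a symmetric $2d\times2d$ matrix put
$$h\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix}=\mathrm{tr}\big(S_{11}^{-1}S_{12}S_{22}^{-1}S_{21}\big),$$
and set $h$ and its gradient to zero if a diagonal block is singular. By Proposition 3 of Anonymous (2026), the two quantities can be defined as follows.

**Definition 2** (Effective shared dimension). With $z^\circ=\big(x/(x^\top\mu_y),\,y/(\mu_x^\top y)\big)$ and $\Delta^\circ=\mathbb E[z^\circ z^{\circ\top}]$,
$$\Psi_F=h(\Delta),\qquad\Psi_F^\circ=h(\Delta^\circ).$$

The limiting variances are also those of the earlier paper (see the proofs of its Propositions 8 and 17). With $T=\Delta_x^{-1}\Delta_{xy}\Delta_y^{-1}$, let
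$$\Omega=\nabla h(\Delta)=\begin{pmatrix}-T\Delta_{yx}\Delta_x^{-1}&T\\T^\top&-T^\top\Delta_{xy}\Delta_y^{-1}\end{pmatrix},\qquad g(z)=z^\top\Omega z,\qquad\tau_F^2=\mathrm{Var}\,g(z).$$
Let $\Theta(\mu')$ be the matrix $\Delta^\circ$ computed with $\mu'$ in place of $\mu$ in the denominators. With $\Omega^\circ=\nabla h(\Delta^\circ)$, let
$$g_1(z)=z^{\circ\top}\Omega^\circ z^\circ,\qquad g_2(z)=\big\langle\Omega^\circ,\mathrm D\Theta(\mu)[z-\mu]\big\rangle,\qquad\tau_F^{\circ2}=\mathrm{Var}\big(g_1(z)+g_2(z)\big).$$

## 3 ESTIMATING THE EFFECTIVE SHARED DIMENSION

Split the nodes into fixed halves $I$ and $J$, whose sizes $N$ and $m$ differ by at most one.

**Weights.** Let $\bar D=m^{-1}\sum_{j,k\in J}A_{jk}$. In the submatrix $A_{JJ}$, set to zero every row and column whose sum exceeds $\bar D^{3/2}$. Let $\widehat U,\widehat V\in\mathbb R^{m\times d}$ contain the top $d$ left and right singular vectors of the result, with rows $\widehat U_j,\widehat V_j$. With $\mathrm{clip}(v)=v/\max\{1,\|v\|\}$, put
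$$w_j^1=\mathrm{clip}(\sqrt m\,\widehat V_j),\qquad w_j^2=\mathrm{clip}(\sqrt m\,\widehat U_j).$$

**Pairs of neighbours.** For $i\in I$, let $e^1=(A_{ij})_{j\in J}$ and $e^2=(A_{ji})_{j\in J}$. A subscript $-jk$ deletes coordinates $j$ and $k$. Given a symmetric function $\phi$ of two vectors, let $Z_i[\phi]$ be the symmetric $2d\times2d$ matrix with blocks
$$Z_i[\phi]_{rs}=\sum_{j\ne k}e_j^re_k^s\,\phi(e^r_{-jk},e^s_{-jk})\,w_j^rw_k^{s\top},\qquad r,s\in\{1,2\}.\tag{1}$$
Write $\bar Z[\phi]=N^{-1}\sum_{i\in I}Z_i[\phi]$. For $\Psi_F$ we take $\phi=1$, and for $\Psi_F^\circ$ we take
$$\phi^\circ(u,v)=\int_{\triangle}\prod_l(1-t_1u_l-t_2v_l)\,dt_1dt_2,\qquad\triangle=\{t_1,t_2\ge0:\ t_1+t_2\le1\}.$$
With $\phi^\circ$, each diagonal block is simply an average over ordered pairs of distinct neighbours. Define
$$\boxed{\check\Psi_J=h(\bar Z[1])}\qquad\text{and}\qquad\boxed{\check\Psi_J^\circ=h(\bar Z[\phi^\circ])}$$
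together with the variance estimate
$$\hat\tau_J^2=\frac1N\sum_{i\in I}\big\langle\nabla h(\bar Z[1]),Z_i[1]\big\rangle^2.$$
Finally, exchange the two halves and average:
$$\check\Psi=\tfrac12(\check\Psi_I+\check\Psi_J),\qquad\check\Psi^\circ=\tfrac12(\check\Psi_I^\circ+\check\Psi_J^\circ).$$
These estimators run in polynomial time and require only $A$ and $d$. All proofs are in Appendix A.

**Theorem 1.** *Let $F\in\mathcal F$. For each $\gamma>0$ there are constants $\lambda_\gamma,C_\gamma$, depending only on $d,M,\kappa,\gamma$, for which the following hold. Write $\lambda_*=\lambda_1$.*

(i) *If $n\rho_n\ge\lambda_\gamma$, then for large $n$, with probability at least $1-n^{-\gamma}$,*
$$|\check\Psi-\Psi_F|\le C_\gamma\sqrt{\log n/n}.$$

(ii) *If $n\rho_n\to\infty$, then $n^{1/2}(\check\Psi-\Psi_F)\to\mathcal N(0,\tau_F^2)$, and $\hat\tau_J\to\tau_F$ in probability.*

(iii) *If $n\rho_n\ge\lambda_*$ and $\tau_F>0$, then $N^{1/2}(\check\Psi_J-\Psi_F)/\hat\tau_J\to\mathcal N(0,1)$.*

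**Theorem 2.** *Let $F\in\mathcal F_{a,b}$, and allow $\lambda_\gamma,C_\gamma$ to depend also on $a$.*

(i) *If $n\rho_n\ge\lambda_\gamma$, then for large $n$, with probability at least $1-n^{-\gamma}$,*
$$|\check\Psi^\circ-\Psi_F^\circ|\le C_\gamma\big(\sqrt{\log n/n}+e^{-an\rho_n/3}\big).$$

(ii) *If $\liminf an\rho_n/\log n>1$, then $n^{1/2}(\check\Psi^\circ-\Psi_F^\circ)\to\mathcal N(0,\tau_F^{\circ2})$.*

The term $1/(n\rho_n)$ in the earlier error bound thus disappears for $\Psi_F$ and becomes exponentially small for $\Psi_F^\circ$. Both central limit theorems hold under less than was previously assumed for consistency.

## 4 INFERENCE AT PERFECT ALIGNMENT

If $\Psi_F=d$, then $\tau_F=0$, and a limit at scale $n^{-1/2}$ gives no exact test. The studentised statistic adapts to this degeneracy, provided that reciprocity is not perfect.

**A3.** For some $r_0<1$, conditionally on the positions, $|\mathrm{Cov}(A_{ij},A_{ji})|\le r_0\sqrt{\mathrm{Var}(A_{ij})\mathrm{Var}(A_{ji})}$.

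**Theorem 3.** *Assume A3 and $\lambda_*\le n\rho_n=o(n^{1/2})$, and let $F_n\in\mathcal F$ vary with $n$.*

(i) *If $\liminf\Psi_{F_n}>0$, then $N^{1/2}(\check\Psi_J-\Psi_{F_n})/\hat\tau_J\to\mathcal N(0,1)$. If $\Psi_{F_n}=d$, then $\hat\tau_J$ has exact order $1/(n\rho_n)$ in probability.*

(ii) *Reject the hypothesis $\Psi_{F_n}=d$ when $N^{1/2}(d-\check\Psi_J)>q_{1-\alpha}\hat\tau_J$, where $q_{1-\alpha}$ is the standard normal quantile. This test has asymptotic level $\alpha$, and its power tends to one if $n^{3/2}\rho_n(d-\Psi_{F_n})\to\infty$.*

(iii) *Let $d\ge2$, $M\ge\sqrt2$ and $\kappa\le1/(64d)$. If $\eta_n\ge0$ and $n^{3/2}\rho_n\eta_n\to0$, then for large $n$ there are $F,F_n\in\mathcal F$ with $\Psi_F=d$ and $\Psi_{F_n}=d-\eta_n$ whose network laws are at total variation distance $o(1)$.*

**Example: A stochastic co-blockmodel.** Take two equally likely sending communities, two equally likely receiving communities and an invertible block matrix. Suppose a node's two labels agree with probability $(1+p)/2$. Then $\Psi_F=1+p^2$ and $\tau_F^2=4p^2(1-p^2)$. The variance vanishes both for independent labels ($p=0$) and for identical labels ($p=1$). Under the conditions of Theorem 3, the interval $\check\Psi_J\pm q_{1-\alpha/2}\hat\tau_J/\sqrt N$ is nevertheless asymptotically exact, uniformly over $p\in[0,1]$.

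## 5 HOW SPARSE CAN THE NETWORK BE?

In this section $\psi_n$ denotes an arbitrary estimator, which may use the value of $\rho_n$.

**Theorem 4.** *Let $d\ge2$.*

(i) *If $\liminf n\rho_n<\infty$, then no estimator of $\Psi_F$, or of $\Psi_F^\circ$, is consistent for every $F$ that satisfies A1 and A2 with some constants.*

(ii) *If $\liminf n\rho_n/\log n<\infty$, then for every $\psi_n$ and every $\alpha>0$ there is a fixed such $F$ with*
$$\limsup_n\mathbb P_F\big(|\psi_n-\Psi_F^\circ|\ge n^{-\alpha}\big)\ge\tfrac12.$$

Together with Theorems 1(ii) and 2(ii), this proves the table in the introduction for $d\ge2$. Below the logarithmic threshold, $\Psi_F^\circ$ can still be estimated, but only slowly. Put
$$\beta=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad L_n=\frac{\log n}{\log\big(\log n/(n\rho_n)\big)}.$$

**Theorem 5.** *Let $d\ge2$, $0<a<b\le1/2$, $M\ge\sqrt2$ and $\kappa\le a^2/(4d)$. Suppose $\lambda_*\le n\rho_n=o(\log n)$, and fix $\eta\in(0,1)$.*

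(i) *There is an estimator, using $a$, $b$ and $\rho_n$, with*
$$\sup_{F\in\mathcal F_{a,b}}\mathbb P_F\big(|\psi_n-\Psi_F^\circ|\ge\beta^{(1-\eta)L_n}\big)\to0.$$

(ii) *Every estimator satisfies*
$$\liminf_n\sup_{F\in\mathcal F_{a,b}}\mathbb P_F\big(|\psi_n-\Psi_F^\circ|\ge\beta^{(1+\eta)L_n}\big)\ge\tfrac12.$$

The minimax error is therefore $\beta^{(1+o(1))L_n}$. At large bounded degree it is $n^{-(\log(1/\beta)+o(1))/\log\log n}$, whereas $\Psi_F$ can be estimated at rate $n^{-1/2}$ from the same network.

We have not optimised $\lambda_*$ or the constant in Theorem 2(ii), and we report no experiments. Our results do not decide whether the particular correction proposed by Anonymous (2026) reaches its conjectured threshold.

## A PROOFS

### A.1 Notation

Write $\lambda=n\rho_n$ and $\ell=m\rho_n$, so that $\lambda/3\le\ell\le\lambda$ and $\ell/\lambda\to1/2$. We take $\lambda_\gamma\ge3$, so $\ell\ge1$ in all upper bounds. Throughout, $n$ is large. The positive constants $c,C$ depend only on fixed parameters such as $d,M,\kappa,a,b,\gamma,r_0$. The symbols $O_p$ and $o_p$ have their usual meaning in probability.

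Let $\mathcal G$ be generated by $(z_j)_{j\in J}$ and $A_{JJ}$. We write $\mathbb E_*$ for expectation given $\mathcal G$, and $\|\cdot\|_p$ for the corresponding $L^p$ norm. Given $\mathcal G$, the pairs $(z_i,Z_i[\phi])$, $i\in I$, are i.i.d. with $z_i\sim F$, so we often drop the index $i$. Let $\bar z=(\bar x,\bar y)=m^{-1}\sum_{j\in J}z_j$.

Cyclicity of the trace gives $h(\Gamma S\Gamma^\top)=h(S)$ for every invertible block diagonal $\Gamma$. In particular $\langle\nabla h(S),S\rangle=0$, so $g$ and $g_1$ have mean zero, as does $g_2$. The matrices $\Delta$ and $\Delta^\circ$ are bounded and have diagonal blocks $\succeq\kappa I_d$. Hence, for $S\in\{\Delta,\Delta^\circ\}$ and symmetric $S'$ with $\|S'-S\|\le\kappa/2$, Taylor's theorem gives
$$|h(S')-h(S)-\langle\nabla h(S),S'\rangle|\le C\|S'-S\|^2,\tag{2}$$
and both $h$ and $\nabla h$ are $C$-Lipschitz on this ball.

Besides textbook inequalities, we use the following result.

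**Theorem** (Le et al., 2017, Theorem 2.1). *Let $B$ be the adjacency matrix of a graph on $n'$ vertices with independent edges of probabilities $p_{jk}$. Let $d_0=n'\max p_{jk}$ and $r\ge1$. With probability at least $1-(n')^{-r}$ the following holds. Choose any set of at most $10n'/d_0$ vertices and reduce the weights of their edges arbitrarily. If the resulting matrix $B'$ has maximal degree $d_1$, then $\|B'-\mathbb EB\|\le C_0r^{3/2}(\sqrt{d_0}+\sqrt{d_1})$, where $C_0$ is absolute.*

### A.2 Proof of Theorem 1

We first show that the weights lose no direction. Put
$$G=\frac1m\sum_{j\in J}w_j^1y_j^\top,\qquad H=\frac1m\sum_{j\in J}w_j^2x_j^\top.$$

**Proposition 6.** *If $\lambda\ge\lambda_\gamma$ and $\lambda_\gamma$ is large enough, the $\mathcal G$-measurable event*
$$\mathcal E=\big\{\|G^{-1}\|\le C,\ \|H^{-1}\|\le C,\ \|\bar z-\mu\|\le C\sqrt{\log n/n}\big\}$$
*has probability $1-O(n^{-\gamma-1})$, uniformly over $\mathcal F$.*

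*Proof.* The bound on $\bar z$ is Hoeffding's inequality. Let $X,Y$ have rows $x_j^\top,y_j^\top$, $j\in J$. The same inequality gives $X^\top X,Y^\top Y\succeq(\kappa m/2)I_d$ outside an event of probability $Ce^{-cn}$. Condition on such positions. Then $P=\rho_nXY^\top$ has $d$th singular value $\sigma_d(P)\ge\kappa\ell/2$.

The entries of $P$ lie in $[0,\rho_n]$, so
$$m\ell\ge\sum_{j,k}P_{jk}\ge\rho_n^{-1}\|P\|_{\rm Frob}^2\ge\kappa^2m\ell/4,\qquad\mathrm{tr}\,P\le\ell.$$
Chernoff's inequality for the independent variables $A_{jk}+A_{kj}$, $j<k$, gives $\kappa^2\ell/8\le\bar D\le2\ell$ outside an event of probability $2e^{-cn}$. For large $\lambda_\gamma$, the trimming level then lies in $[16\ell,(2\ell)^{3/2}]$.

Split $A_{JJ}$ into its upper and lower triangular parts, each of which has independent entries. A trimmed row or column has sum above $8\ell$ in one of the parts. The row sums of a given part are independent, and each exceeds $8\ell$ with probability at most $(e/8)^{8\ell}\le e^{-8\ell}$. The probability that at least $s=\lceil1/\rho_n\rceil$ of them do so is at most
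$$(em/s)^se^{-8\ell s}\le e^{-7\ell s}\le e^{-7m}.$$
The same holds for columns. So at most $4/\rho_n$ rows and columns are trimmed, outside an event of probability $4e^{-7m}$.

View each part as a bipartite graph on $2m$ vertices and apply the theorem of Le et al. with $r=\gamma+1$. Here $d_0\le2\ell$, so trimming up to $10/\rho_n$ vertices is allowed. The diagonal of $P$ has norm at most one, so the trimmed matrix $A'$ satisfies $\|A'-P\|\le C\ell^{3/4}$.

Let $V=Y(Y^\top Y)^{-1/2}$ and $\Pi=I_m-\widehat V\widehat V^\top$. By Weyl's inequality,
$$\sigma_d(P)\|V^\top\Pi\|\le\|P\Pi\|\le\|A'-P\|+\sigma_{d+1}(A')\le2\|A'-P\|.$$
Hence $\|\widehat V-VO\|_{\rm Frob}\le C\ell^{-1/4}$ for some orthogonal $O$. The rows of $\sqrt m\,VO$ have the form $v_j=By_j$ with $\|B\|\le\sqrt{2/\kappa}$, and $m^{-1}\sum_jv_jv_j^\top=I_d$. Since $\|v_j\|\le M\sqrt{2/\kappa}$,
$$\frac1m\sum_j\mathrm{clip}(v_j)v_j^\top\succeq cI_d.$$
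Clipping is 1-Lipschitz, so $GB^\top=m^{-1}\sum_jw_j^1v_j^\top$ differs from this matrix by at most $C\ell^{-1/4}$. For large $\lambda_\gamma$ this gives $\|G^{-1}\|\le C$. The argument for $H$ is the same. □

In all upper bounds we now work conditionally on $\mathcal G$, on the event $\mathcal E$. By invariance of $h$, neither the estimates nor $\hat\tau_J$ change if we replace $w_j^1,w_j^2$ by $G^{-1}w_j^1,H^{-1}w_j^2$, or multiply $\phi$ by a positive constant. We make this replacement. With $p_j^r=\mathbb E_*[e_j^r\mid z]\le\rho_n$, we then have
$$\|w_j^r\|\le C,\qquad\frac1\ell\sum_jp_j^1w_j^1=x,\qquad\frac1\ell\sum_jp_j^2w_j^2=y.\tag{3}$$

Let $\zeta_j=\ell^{-1}(e_j^1w_j^1,e_j^2w_j^2)$ and $Z=Z[\ell^{-2}]=\sum_{j\ne k}\zeta_j\zeta_k^\top$. Put
$$\bar\zeta_j=\mathbb E_*[\zeta_j\mid z],\qquad\varepsilon_j=\zeta_j-\bar\zeta_j,\qquad\varepsilon=\sum_j\varepsilon_j,\qquad W=\sum_{j\ne k}\varepsilon_j\varepsilon_k^\top,\qquad D_r=\sum_je_j^r.$$
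Given $z$ and $\mathcal G$, the vectors $\varepsilon_j$ are independent and centred, whatever the reciprocity.

**Proposition 7.** *We have $Z=zz^\top+z\varepsilon^\top+\varepsilon z^\top+W+R$, where for each fixed $p\ge2$,*
$$\|\varepsilon\|_p\le C_p\ell^{-1/2},\qquad\|W\|_p\le C_p\ell^{-1},\qquad\|R\|_p\le C_pn^{-1}.$$

*Proof.* By (3), $\sum_j\bar\zeta_j=z$. The expansion therefore holds with
$$R=-\sum_j(\bar\zeta_j\bar\zeta_j^\top+\bar\zeta_j\varepsilon_j^\top+\varepsilon_j\bar\zeta_j^\top).$$
We have $\|\bar\zeta_j\|\le C/m$, $\|\varepsilon_j\|\le C/\ell$ and $\mathbb E_*[\|\varepsilon_j\|^2\mid z]\le C/(m\ell)$. Rosenthal's inequality gives the bound on $\varepsilon$, and also $\|D_r\|_p\le C_p\ell$. Thus $\sum_j\|\varepsilon_j\|\le C(1+(D_1+D_2)/\ell)$ is bounded in $L^p$. The bounds on $R$ and on $W=\varepsilon\varepsilon^\top-\sum_j\varepsilon_j\varepsilon_j^\top$ follow. □

Define
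$$\xi=g(z)+2(\Omega z)^\top\varepsilon+\langle\Omega,W\rangle,\qquad\tau_n^2=\mathbb E_*\xi^2.$$
The three terms of $\xi$ are centred and uncorrelated, so
$$\tau_F^2\le\tau_n^2\le\tau_F^2+C/\ell.\tag{4}$$

**Proposition 8.** *Uniformly over $\mathcal F$,*
$$\check\Psi_J-\Psi_F=\frac1N\sum_{i\in I}\xi_i+O_p(n^{-1}),\qquad\hat\tau_J=\Big(\frac1N\sum_{i\in I}\xi_i^2\Big)^{1/2}+O_p(n^{-1/2}).$$
*If also $(\tau_n^2+\ell^{-4})/(n\tau_n^4)\to0$ uniformly on $\mathcal E$, then $\hat\tau_J/\tau_n\to1$ in probability and $N^{1/2}(\check\Psi_J-\Psi_F)/\hat\tau_J\to\mathcal N(0,1)$.*

*Proof.* Proposition 7 gives $\bar Z-\Delta=O_p(n^{-1/2})$ and $\langle\Omega,Z_i\rangle=\xi_i+\langle\Omega,R_i\rangle$. The first expansion follows from (2). For the second, apply the triangle inequality in the empirical $L^2$ norm to
$$\langle\nabla h(\bar Z),Z_i\rangle-\xi_i=\langle\nabla h(\bar Z)-\Omega,Z_i\rangle+\langle\Omega,R_i\rangle.$$

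Next, $g$ is bounded, so $\mathbb Eg^4\le C\,\mathbb Eg^2$. Given $z$, the second term of $\xi$ is a sum of independent centred variables bounded by $C$, with total variance $v\le C$. Its conditional fourth moment is at most $3v^2+Cv\le Cv$. Therefore
$$\mathbb E_*\xi^4\le C(\tau_n^2+\ell^{-4}).$$
The hypothesis gives $\mathbb E_*\xi^4/(N\tau_n^4)\to0$ and $n\tau_n^2\to\infty$. By Chebyshev's inequality, $\sum_i\xi_i^2/(N\tau_n^2)\to1$ in probability. Since $\mathbb E_*|\xi|^3\le\tau_n(\mathbb E_*\xi^4)^{1/2}$, the Berry–Esseen theorem gives $\sum_i\xi_i/(\tau_n\sqrt N)\to\mathcal N(0,1)$, uniformly on $\mathcal E$. Both remainders are negligible because $n\tau_n^2\to\infty$. □

*Proof of Theorem 1.* (i) By Proposition 7, $\|\mathbb E_*Z-\Delta\|\le C/n$, and each moment of $Z$ is bounded. Truncate the entries of the $Z_i$ at $n^{1/4}$. This alters some entry with probability at most $C_pn^{1-p/4}$, and alters the means by at most $C_pn^{-(p-1)/4}$. Taking $p$ large and applying Bernstein's inequality gives $\|\bar Z-\Delta\|\le C\sqrt{\log n/n}$ with probability $1-O(n^{-\gamma-1})$. Now use Proposition 6 and the Lipschitz bound on $h$, for each half.

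(ii) The variable $\xi-g(z)$ is centred and has variance at most $C/\ell\to0$. Thus
$$\check\Psi_J-\Psi_F=N^{-1}\sum_{i\in I}g(z_i)+o_p(n^{-1/2}).$$
Averaging over the halves gives $\check\Psi-\Psi_F=n^{-1}\sum_{i=1}^ng(z_i)+o_p(n^{-1/2})$, and the central limit theorem applies. Consistency of $\hat\tau_J$ follows from Proposition 8, (4) and $\mathbb E_*\xi^4\le C$.

(iii) By (4), $\tau_F\le\tau_n\le C$, so the last part of Proposition 8 applies. □

### A.3 Proof of Theorem 2

Suppose that $\phi(u,v)$ is affine in each pair $(u_l,v_l)$, as $\phi^\circ$ is. Each summand of (1) is then affine in each of the independent pairs $(e_l^1,e_l^2)$. Whatever the reciprocity, it follows that
$$\mathbb E_*\big[Z[\phi]_{rs}\mid z\big]=\sum_{j\ne k}p_j^rp_k^s\,\phi(p^r_{-jk},p^s_{-jk})\,w_j^rw_k^{s\top}.\tag{5}$$

**Proposition 9.** *Let $u,v$ have entries in $[0,\varrho]$, where $\varrho\le1$, and sums $U,V\ge t>0$. Then*
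$$0\le1-UV\phi^\circ(u,v)\le6\varrho/t+(1+t)e^{-t}.$$

*Proof.* Put $s_l=t_1u_l+t_2v_l$ and $s=\sum_ls_l\ge t(t_1+t_2)$. On $\triangle$ we have $s_l\in[0,1]$, so $1-s_l^2\le(1-s_l)e^{s_l}\le1$. Also $s_l\le\varrho(t_1+t_2)\le\varrho s/t$. Consequently
$$0\le e^{-s}-\prod_l(1-s_l)\le e^{-s}\sum_ls_l^2\le(\varrho/t)s^2e^{-s}.$$
On the rest of the positive quadrant, $s\ge t$. Apply the identity
$$UV\int_{\mathbb R_+^2}f(t_1U+t_2V)\,dt_1dt_2=\int_0^\infty sf(s)\,ds$$
to $f(s)=e^{-s}$, $s^2e^{-s}$ and $e^{-s}1\{s\ge t\}$. The three values are $1$, $6$ and $(1+t)e^{-t}$. □

Let $\theta_1=x^\top\bar y$, $\theta_2=\bar x^\top y$ and $z^\bullet=(x/\theta_1,y/\theta_2)$. Then $\sum_jp_j^r=\ell\theta_r$, and $a-C\sqrt{\log n/n}\le\theta_r\le1$ on $\mathcal E$. Put
$$t_n=\ell\big(a-C\sqrt{\log n/n}\big)-2\rho_n=(1-o(1))a\lambda/2,\qquad\delta_n=n^{-1}+(1+t_n)e^{-t_n}.$$

**Proposition 10.** *If $\ell\ge8/a$, the matrix $Z^\circ=Z[\phi^\circ]$ satisfies:*

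(i) $\|Z^\circ\|\le C$.

(ii) $\|\mathbb E_*Z^\circ-\Theta(\bar z)\|\le C\delta_n$.

(iii) $\|Z^\circ-z^\bullet z^{\bullet\top}\|_2\le C\ell^{-1/2}$.

*Proof.* (i) Bounding the integrand by $e^{-t_1U-t_2V}$ on the unit square gives
$$0\le\phi^\circ(u,v)\le\frac1{\max\{1,U\}\max\{1,V\}}.$$
Block $(r,s)$ of (1) has at most $D_rD_s$ non-zero terms. Since $\max\{1,D_r-2\}\ge D_r/3$, each has norm at most $C/(D_rD_s)$.

(ii) The vector $p^r_{-jk}$ has entries at most $\rho_n$ and sum $\ell\theta_r(1+O(1/n))\ge t_n$. Proposition 9 gives, uniformly in $j,k$,
$$\phi^\circ(p^r_{-jk},p^s_{-jk})=\frac{1+O(\delta_n)}{\ell^2\theta_r\theta_s}.$$
Insert this in (5), restore the terms $j=k$ at cost $O(1/n)$, and use (3). The result is $\mathbb E_*[Z^\circ\mid z]=z^\bullet z^{\bullet\top}+O(\delta_n)$. Now integrate over $z$.

(iii) We have $\|D_r/\ell-\theta_r\|_2\le\ell^{-1/2}$. Hence $\min\{D_1,D_2\}<a\ell/2$ has probability at most $C/\ell$, and by (i) this event contributes $O(\ell^{-1/2})$. On its complement, Proposition 9 with $\varrho=1$ and $t=a\ell/4$ gives $\phi^\circ(e^r_{-jk},e^s_{-jk})=(1+O(1/\ell))/(D_rD_s)$. Thus
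$$Z^\circ_{rs}=\frac{\ell^2}{D_rD_s}Z_{rs}+O(1/\ell).$$
The claim follows from the bound on $D_r/\ell-\theta_r$ and from $\|Z-zz^\top\|_2\le C\ell^{-1/2}$. □

*Proof of Theorem 2.* By A2, $\Theta$ has bounded first and second derivatives near $\mu$.

(i) Proposition 10 and Hoeffding's inequality give $\|\bar Z^\circ-\Delta^\circ\|\le C(\sqrt{\log n/n}+\delta_n)$ with probability $1-O(n^{-\gamma-1})$. Here $\delta_n\le n^{-1}+Ce^{-a\lambda/3}$. For large $\lambda_\gamma$ the bound is below $\kappa/2$, so the Lipschitz bound on $h$ applies.

(ii) The hypothesis gives $\delta_n=o(n^{-1/2})$ and $\|Z^\circ-z^\circ z^{\circ\top}\|_2\to0$. Therefore
$$\bar Z^\circ-\mathbb E_*Z^\circ=\frac1N\sum_{i\in I}(z_i^\circ z_i^{\circ\top}-\Delta^\circ)+o_p(n^{-1/2}),$$
$$\mathbb E_*Z^\circ-\Delta^\circ=\mathrm D\Theta(\mu)[\bar z-\mu]+o(n^{-1/2}).$$
By (2),
$$\check\Psi_J^\circ-\Psi_F^\circ=\frac1N\sum_{i\in I}g_1(z_i)+\frac1m\sum_{j\in J}g_2(z_j)+o_p(n^{-1/2}).$$
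After averaging over the halves, every node contributes both terms:
$$\check\Psi^\circ-\Psi_F^\circ=\frac1n\sum_{i=1}^n(g_1+g_2)(z_i)+o_p(n^{-1/2}).$$
The central limit theorem completes the proof. □

### A.4 Proof of Theorem 3

**Proposition 11.** *Under A3, if $\rho_n\le1/2$, then*
$$(c\Psi_F^2-C/n)\,\ell^{-2}\le\tau_n^2\le C(d-\Psi_F+\ell^{-2}).$$

*Proof.* Let $\Sigma_j=\mathbb E_*[\varepsilon_j\varepsilon_j^\top\mid z]$ and $\Sigma=\sum_j\Sigma_j$. For $v=(v_1,v_2)\in\mathbb R^{2d}$, A3 gives
$$v^\top\Sigma v\ge\frac{1-r_0}{2\ell^2}\sum_{r=1}^2\sum_jp_j^r(v_r^\top w_j^r)^2\ge\frac{1-r_0}{2\ell}\big((v_1^\top x)^2+(v_2^\top y)^2\big).$$
The second step uses Cauchy–Schwarz, (3) and $\sum_jp_j^r\le\ell$. So $\Sigma\succeq(c/\ell)\,\mathrm{diag}(xx^\top,yy^\top)$.

The form $\mathrm{tr}(\Omega S\Omega S')$ is increasing in each of the positive semidefinite matrices $S,S'$. Since $\|\Sigma_j\|\le C/(m\ell)$,
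$$\mathbb E_*\big[\langle\Omega,W\rangle^2\mid z\big]=2\sum_{j\ne k}\mathrm{tr}(\Omega\Sigma_j\Omega\Sigma_k)\ge2\,\mathrm{tr}(\Omega\Sigma\Omega\Sigma)-\frac C{m\ell^2}\ge\frac{c(x^\top Ty)^2-C/n}{\ell^2}.$$
The lower bound follows from $\mathbb E[x^\top Ty]=\Psi_F$ and Jensen's inequality.

For the upper bound, $|g(z)|\le C\|\Omega z\|$, so $\tau_n^2\le C(\mathbb E\|\Omega z\|^2+\ell^{-2})$. The first block of $\Omega z$ is $T(y-\Delta_{yx}\Delta_x^{-1}x)$, and
$$\mathbb E\big\|\Delta_y^{-1/2}(y-\Delta_{yx}\Delta_x^{-1}x)\big\|^2=d-\Psi_F.$$
The second block is treated symmetrically. □

All our lower bounds use one family of models, with conditionally independent edges. Let $\sigma$ be uniform on the $2(d-1)$ signed standard basis vectors of $\mathbb R^{d-1}$. Independently let $(\theta,u)\sim\nu$, where $0<a\le\theta\le b\le1/2$, $|u|\le\theta/2$ and $\mathbb Eu^2>0$. Let $F_\nu$ be the law of
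$$x=(\theta,u\sigma),\qquad y=(1,\sigma),$$
and let $\mathbb P_\nu$ be the law of the network. Then $x^\top\mu_y=\theta$ and $\mu_x^\top y=\mathbb E\theta$, so A2 holds. A1 holds with $M=\sqrt2$ and $\kappa=\mathbb E[u^2]/d$. Every block of $\Delta$ and of $\Delta^\circ$ is diagonal, which gives
$$\Psi_{F_\nu}=\frac{(\mathbb E\theta)^2}{\mathbb E\theta^2}+(d-1)\frac{(\mathbb Eu)^2}{\mathbb Eu^2},\qquad\Psi_{F_\nu}^\circ=1+(d-1)\frac{(\mathbb E[u/\theta])^2}{\mathbb E[u^2/\theta^2]}.\tag{6}$$

**Proposition 12.** *Suppose that $\nu$ gives mass at least $1/2$ to a point $(b,u_0)$. Suppose also that $\nu,\nu'$ are supported on $\{|\theta-b|+|u-u_0|\le\delta\}$ and have the same moments of total degree less than $k$. Then*
$$\mathrm{KL}(\mathbb P_{\nu'}\,\|\,\mathbb P_\nu)\le8n\sum_{r\ge k}\frac{(8\lambda\delta^2/b)^r}{r!}.$$

*Proof.* Reveal $\sigma_1,\dots,\sigma_n$, which can only increase the divergence. They have the same law in both models, and given them the rows of $A$ are independent.

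Fix row $i$, and let $\mathbb Q$ be its law when $(\theta_i,u_i)=(b,u_0)$. The corresponding edge probabilities $q_j$ lie in $[\rho_nb/2,3/4]$. For a general value $(\theta,u)$, the likelihood ratio with respect to $\mathbb Q$ is $\prod_{j\ne i}(1+f_j\chi_j)$, where
$$\chi_j=\frac{A_{ij}-q_j}{\sqrt{q_j(1-q_j)}},\qquad f_j=\frac{\rho_n\big(\theta-b+(u-u_0)\sigma_i^\top\sigma_j\big)}{\sqrt{q_j(1-q_j)}},\qquad f_j^2\le\frac{8\rho_n\delta^2}b.$$
The products $\prod_{j\in S}\chi_j$ are orthonormal in $L^2(\mathbb Q)$. In this basis, the difference of the two mixture densities has coefficients $\int\prod_{j\in S}f_j\,d(\nu'-\nu)$. These vanish for $|S|<k$, and otherwise their squares are at most $4(8\rho_n\delta^2/b)^{|S|}$.

The density under $\nu$ is at least $1/2$. The chi-squared divergence for the row is therefore at most $8\sum_{r\ge k}\binom nr(8\rho_n\delta^2/b)^r$. This bounds its Kullback–Leibler divergence, and we sum over the rows. □

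*Proof of Theorem 3.* (i) Proposition 11 gives $\tau_n^2\ge c'\ell^{-2}$ for some $c'>0$. Hence $(\tau_n^2+\ell^{-4})/(n\tau_n^4)=O(\ell^2/n)\to0$, and Proposition 8 applies. When $\Psi_{F_n}=d$, the two bounds of Proposition 11 have the same order.

(ii) The level follows from (i). Put $\eta_n=d-\Psi_{F_n}$. By Propositions 8 and 11, both $\check\Psi_J-\Psi_{F_n}$ and $\hat\tau_J/\sqrt N$ are
$$O_p\big(\sqrt{\eta_n/n}+1/(\ell\sqrt n)+1/n\big).$$
This is $o_p(\eta_n)$, because $\eta_n\ell\sqrt n\to\infty$ and $\ell=o(\sqrt n)$.

(iii) Take $\theta=b=1/2$. Let $u=1/8$ under $\nu$, and $u=1/8\pm\delta$ with equal probabilities under $\nu'$. By (6), $\Psi_{F_\nu}=d$ and
$$d-\Psi_{F_{\nu'}}=(d-1)\frac{64\delta^2}{1+64\delta^2}.$$
Choose $\delta$ to make this equal to $\eta_n$. Proposition 12 with $k=2$ bounds the divergence by $Cn\lambda^2\eta_n^2\to0$, and Pinsker's inequality applies. □

### A.5 Proofs of Theorems 4 and 5

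For $\theta=\frac{a+b}2-\frac{b-a}2\cos\varphi$, the Poisson kernel expansion reads
$$\frac1\theta=\frac1{\sqrt{ab}}\cdot\frac{1-\beta^2}{1-2\beta\cos\varphi+\beta^2}=\frac1{\sqrt{ab}}\Big(1+2\sum_{k\ge1}\beta^k\cos k\varphi\Big).\tag{7}$$

**Proposition 13.** *Let $d,a,b,M,\kappa$ be as in Theorem 5. Suppose that positive integers $k_n$ satisfy $n(8eb\lambda/k_n)^{k_n}\to0$ along a subsequence. For any estimator, put*
$$\pi_n(F)=\mathbb P_F\big(|\psi_n-\Psi_F^\circ|\ge a^2\beta^{k_n}/(2k_n^2)\big).$$
*Along that subsequence, $\liminf_n\sup_{F\in\mathcal F_{a,b}}\pi_n(F)\ge1/2$, and $\limsup_n\pi_n(F)\ge1/2$ for some fixed $F\in\mathcal F_{a,b}$.*

*Proof.* For $\omega\in\{0,1\}^{\mathbb N}$, define $\nu_\omega$ as follows. Let $u=\epsilon a/2$, where $\epsilon$ is a sign. With probability $1/2$, take $(\theta,\epsilon)=(b,1)$. Otherwise take $\theta$ as in (7), where $(\varphi,\epsilon)\in[0,\pi]\times\{\pm1\}$ has density
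$$\frac1{2\pi}\Big(1+\epsilon\sum_{k\ge1}\omega_k\frac{\cos k\varphi}{2k^2}\Big).$$
This is positive because $\sum_k1/(2k^2)<1$, and $F_{\nu_\omega}\in\mathcal F_{a,b}$. The law of $\theta$ does not depend on $\omega$. By (7),
$$\mathbb E[\epsilon/\theta]=\frac1{2b}+\sum_{k\ge1}\frac{\omega_k\beta^k}{4k^2\sqrt{ab}}.$$
Since $\mathbb E\theta^{-2}\le a^{-2}$, equation (6) shows that flipping $\omega_k$ changes $\Psi^\circ$ by at least
$$\frac{a^2\beta^k}{4k^2b\sqrt{ab}}\ge\frac{a^2\beta^k}{k^2}.$$

The flip preserves all moments of total degree less than $k$, because $\theta^r$ is a cosine polynomial of degree $r$. Proposition 12 with $\delta=b$ bounds the divergence by $16n(8eb\lambda/k)^k$ whenever $k\ge16b\lambda$. For $k=k_n$, the hypothesis forces this inequality eventually and makes the bound tend to zero, uniformly in $\omega$.

By Pinsker's inequality, the values of $\pi_n$ at $\omega$ and at its flip therefore sum to at least $1-o(1)$. Averaging over independent fair coordinates $\omega_k$ gives $\mathbb E_\omega\pi_n(F_{\nu_\omega})\ge1/2-o(1)$, which proves the first claim. The reverse Fatou lemma gives $\mathbb E_\omega\limsup_n\pi_n(F_{\nu_\omega})\ge1/2$, which proves the second. □

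*Proof of Theorem 4.* (i) Pass to a subsequence on which $\lambda$ is bounded, and fix $\vartheta\in(0,1/2]$ with $\lambda\vartheta^2\le1/4$. Take $\theta=1/2$ and $u=\vartheta\epsilon/2$, where the sign $\epsilon$ has mean $t\in[0,1]$. Call the network law $\mathbb P_t$. By (6), both target quantities equal $1+(d-1)t^2$.

Let $\mathbb Q$ be the law with independent edges of probability $\rho_n/2$. Let primes denote an independent copy of the latent variables. Put $v_i=\sigma_i\otimes\sigma_i'$ and $s=\vartheta^2\rho_n/(2-\rho_n)\le1/(4n)$. Then
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P_t}{d\mathbb Q}\Big)^2=\mathbb E\prod_{i\ne j}\big(1+s\,\epsilon_i\epsilon_i'v_i^\top v_j\big)\le e^{sn}\,\mathbb Ee^{s\|S\|^2},\qquad S=\sum_i\frac{1+\epsilon_i\epsilon_i'}2v_i.$$
Here we used $1+r\le e^r$ and $U^\top V\le\|(U+V)/2\|^2$.

The summands of $S$ are independent, symmetric and of norm at most one. For an independent standard Gaussian vector $\mathsf g$ in dimension $(d-1)^2$,
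$$\mathbb Ee^{s\|S\|^2}=\mathbb Ee^{\sqrt{2s}\,\mathsf g^\top S}\le\mathbb Ee^{sn\|\mathsf g\|^2}\le2^{(d-1)^2/2}.$$
By Cauchy–Schwarz, $\mathbb P_t(E)^2\le C_1\mathbb Q(E)$ for every event $E$, where $C_1$ depends only on $d$.

Choose more than $C_1$ distinct values of $t$. A consistent estimator would give disjoint events $E_t$ with $\mathbb P_t(E_t)\to1$. This contradicts $\sum_t\mathbb P_t(E_t)^2\le C_1$.

(ii) Pass to a subsequence on which $\lambda\le C_2\log n$. Choose $b\le1/2$ with $16ebC_2/\alpha\le e^{-4/\alpha}$, and put $a=b/4$, so that $\beta=1/3$. For $k_n=\lceil(\alpha/2)\log n\rceil$ we have $n(8eb\lambda/k_n)^{k_n}\le1/n$. Since $\log3<2$, we also have $a^2\beta^{k_n}/(2k_n^2)\ge n^{-\alpha}$ eventually. Apply Proposition 13. □

*Proof of Theorem 5.* Put $\Lambda_n=\log n/\lambda$. Then $\Lambda_n\to\infty$ and $\Lambda_n\le\log n$, so $L_n\to\infty$ and $L_n=o(\log n)$. Also $L_n/\lambda=\Lambda_n/\log\Lambda_n$.

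(i) Let $K=\lfloor(1-\eta/2)L_n\rfloor$. In (7), $\cos k\varphi$ is a shifted Chebyshev polynomial of degree $k$ in $\theta$. Multiply the expansions of $1/\theta$ and $1/\theta'$, and keep the products whose two indices sum to at most $K$. This gives a symmetric polynomial $Q(\theta,\theta')=\sum_{\alpha+\alpha'\le K}q_{\alpha\alpha'}\theta^\alpha\theta'^{\alpha'}$ with
$$\sup_{[a,b]^2}\Big|Q(\theta,\theta')-\frac1{\theta\theta'}\Big|\le CK\beta^K,\qquad\sum_{\alpha,\alpha'}|q_{\alpha\alpha'}|\le C^K.\tag{8}$$
The second bound follows from the three-term Chebyshev recurrence. Define $\psi_n=h(\bar Z[\phi^K])$, where
$$\phi^K(u,v)=\sum_{\alpha+\alpha'\le K}\frac{q_{\alpha\alpha'}}{\ell^{\alpha+\alpha'+2}}\sum_{l_1,\dots,l_{\alpha+\alpha'}\ \mathrm{distinct}}u_{l_1}\cdots u_{l_\alpha}v_{l_{\alpha+1}}\cdots v_{l_{\alpha+\alpha'}}.$$

*Bias.* The function $\phi^K$ is affine in each pair $(u_l,v_l)$, so (5) applies. Among tuples from $J$ of a given length at most $K$, a fraction at most $(K+2)^2/m$ repeat an index or contain $j$ or $k$. Since $p_l^r/\ell\le1/m$,
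$$\ell^2\phi^K(p^r_{-jk},p^s_{-jk})=Q(\theta_r,\theta_s)+O(C^K/n),$$
with $\theta_1,\theta_2$ as in Section A.3. By (8), $Q$ is $C^K$-Lipschitz on $[0,1]^2$. We may therefore replace $\theta_1,\theta_2$ by $x^\top\mu_y,\mu_x^\top y\in[a,b]$ at cost $C^K\sqrt{\log n/n}$. Using (3), (8) and $C^K=n^{o(1)}$,
$$\|\mathbb E_*Z[\phi^K]-\Delta^\circ\|\le CK\beta^K+n^{-1/2+o(1)}.$$

*Variance.* Let $D$ count the nodes of $J$ joined to $i$ in either direction, and write $(D)_t$ for the falling factorial. Given $z$, $D$ is a sum of independent indicators with mean at most $2\ell$, so $\mathbb E_*(D)_t\le(2\ell)^t$. Hence
$$\mathbb E_*(D)_t^2=\sum_{r=0}^t\binom tr^2r!\,\mathbb E_*(D)_{2t-r}\le(2\ell)^{2t}\Big(1+\frac t{2\ell}\Big)^t.$$
The $(\alpha,\alpha')$ term of $Z[\phi^K]$ has norm at most $C|q_{\alpha\alpha'}|\ell^{-t}(D)_t$, where $t=\alpha+\alpha'+2$. Since $1+(K+2)/\ell\le\Lambda_n$ eventually,
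$$\mathbb E_*\|Z[\phi^K]\|^2\le C^K\Lambda_n^{K+2}\le n^{1-\eta/2+o(1)}.$$
By Chebyshev's inequality, $\|\bar Z[\phi^K]-\mathbb E_*Z[\phi^K]\|\le n^{-\eta/5}$ with probability tending to one.

All these bounds are uniform over $\mathcal F_{a,b}$, and $\beta^{L_n}=n^{-o(1)}$. The Lipschitz bound on $h$ now gives, with probability tending to one uniformly,
$$|\psi_n-\Psi_F^\circ|\le C(K\beta^K+n^{-\eta/5})<\beta^{(1-\eta)L_n}.$$

(ii) Take $k_n=\lceil(1+\eta/2)L_n\rceil$. Then
$$k_n\log\frac{k_n}{8eb\lambda}\ge(1+\eta/2)L_n\big(\log\Lambda_n-\log\log\Lambda_n-C\big)=(1+\eta/2-o(1))\log n.$$
Proposition 13 therefore applies along the whole sequence. Finally, $a^2\beta^{k_n}/(2k_n^2)\ge\beta^{(1+\eta)L_n}$ for large $n$. □
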